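# On Optimal Deterministic Residual Rates for Weighted Infinite Families of Metric Projections and Strictly Pseudocontractive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We determine, up to absolute constants, the least worst-case weighted mean-square residual that a deterministic method can reach with $n$ evaluations of a countable family of metric projections, or of nonexpansive mappings, with a common fixed point. The Hilbert space is infinite-dimensional, the weights form any probability vector with entries at most $1/2$, and the order of evaluation may be adaptive. For projections, the rate $O(n^{-2})$ is attainable exactly when the cube roots of the weights are summable. For nonexpansive mappings, the rate $O(n^{-1})$ is attainable exactly when the weight outside the $n$ heaviest mappings is $O(n^{-1})$. Taking the weights from a $W$-mapping, we obtain the optimal rate and constant for Tianchai's problem of two infinite families of strict pseudocontractions and a system of cocoercive inclusions.

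## 1. Introduction

In what follows, $H$ is an infinite-dimensional real Hilbert space. We write $P_D$ for the metric projection onto a nonempty closed convex set $D$, $d(x,D)$ for the distance to $D$, and $F(G)$ for the fixed-point set of a mapping $G$. A mapping $S:H\to H$ is called

(i) *$k$-strictly pseudocontractive*, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in H,$$
and *nonexpansive* if this holds with $k=0$;

(ii) *$\xi$-cocoercive*, where $\xi>0$, if
$$\langle Sx-Sy,x-y\rangle\ge\xi\|Sx-Sy\|^2,\quad\forall x,y\in H.$$

Let $\{S_i\}$ and $\{T_i\}$ be sequences of $k_1$- and $k_2$-strict pseudocontractions. For $1\le j\le N$, let $C_j$ be $\xi_j$-cocoercive and let $M_j$ be maximal monotone, with resolvent $J_{M_j,\lambda_j}=(I+\lambda_jM_j)^{-1}$, where $0<\lambda_j\le2\xi_j$. Tianchai [1] studied the problem of finding $x$ such that
$$x=S_ix=T_ix\quad(i\in\mathbb N),\qquad 0\in C_jx+M_jx\quad(1\le j\le N).\tag{1.1}$$

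Put $R_i=\alpha I+(1-\alpha)(\alpha S_i+(1-\alpha)T_i)$, where $0<\alpha<1$ and $\alpha\ge\max\{k_1,k_2\}$. For $\mu_i\in(0,1)$, the *$W$-mapping* (see [2]) is given by
$$U_{n,n+1}=I,\qquad U_{n,i}=\mu_iR_iU_{n,i+1}+(1-\mu_i)I,\qquad W_n=U_{n,1}.$$
Building on the viscosity methods of Moudafi [3] and of Marino and Xu [4], Tianchai proposed the scheme
$$\begin{aligned}y_n&=\gamma_nW_nx_n+(1-\gamma_n)\sum_{j=1}^N\rho_jJ_{M_j,\lambda_j}(x_n-\lambda_jC_jx_n),\\ x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nBx_n+((1-\epsilon_n)I-\beta_nB-\alpha_nA)y_n.\end{aligned}\tag{1.2}$$
Here $f$ is a contraction, $A$ and $B$ are suitable strongly positive operators, and the $\rho_j$ are positive with sum one. When (1.1) is solvable, [1, Theorem 3.2] gives strong convergence under control conditions that include $\sup_i\mu_i<1$ and its consequence
$$\sum_{n=1}^\infty\Lambda_n<\infty,\qquad\Lambda_n:=\prod_{i=1}^n\mu_i.\tag{1.3}$$
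No rate is given there, and step $n$ uses $2n+N$ evaluations.

Rates are known for particular schemes. Sipoş [5] obtained rates of asymptotic regularity for finite families. The preprint [6] gives weight-dependent rates for viscosity iterations with $W$-mappings, including exact orders in a projection model. Optimality among all deterministic methods is known in the following two cases.

**Theorem LPR** (Lieder [7]; Park and Ryu [8]). *For one nonexpansive mapping $G$ with a fixed point within distance $r$ of the starting point, Halpern's iteration [9] reaches $\|x-Gx\|^2\le4r^2/(n+1)^2$ with $n$ evaluations. No deterministic method has a better dimension-free guarantee.*

**Theorem WS** (Woodworth and Srebro [10]). *In sufficiently high dimension, a deterministic method needs $\Omega(m\sqrt{\gamma r^2/\varepsilon})$ gradient or proximal evaluations to minimize, within $\varepsilon$, an average of $m\ge2$ convex $\gamma$-smooth functions on a ball of radius $r$. Accelerated gradient descent attains this order.*

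Randomized methods for finite sums of monotone operators are treated in [11, 12]. Evaluating two summands at different frequencies is the idea of Lan's sliding method [13].

In this paper, we ask how a budget of evaluations should be shared among infinitely many mappings of unequal importance. Let $\mathcal I$ be a finite or countable set, with weights satisfying
$$0<\omega_i\le\tfrac12,\qquad\sum_{i\in\mathcal I}\omega_i=1.\tag{1.4}$$
The *residual* of a family $\{G_i:H\to H\}_{i\in\mathcal I}$ at $x$ is
$$\mathcal R_\omega(x)=\sum_{i\in\mathcal I}\omega_i\|x-G_ix\|^2.$$

A *deterministic method with $n$ evaluations* chooses a pair $(i_t,q_t)\in\mathcal I\times H$ at each time $t=1,\dots,n$ and receives $G_{i_t}q_t$. It then outputs a point $x$. Each choice may be an arbitrary function of the earlier answers.

Fix a starting point $u\in H$. Let $E_n(\omega)$ be the infimum, over these methods, of the supremum of $\mathcal R_\omega(x)$ over all nonexpansive families with a common fixed point $p$ such that $\|p-u\|\le1$. Define $E_n^P(\omega)$ in the same way for families of metric projections. Replacing the radius $1$ by $r$ multiplies both quantities by $r^2$.

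Both are governed by the allocation problem
$$\Psi_n(\omega)=\inf\Big\{\sum_i\frac{\omega_i}{(1+b_i)^2}:\ b_i\ge0,\ \sum_ib_i\le n\Big\}.\tag{1.5}$$
Our main theorem states that, under (1.4) and with absolute constants,
$$E_n^P(\omega)\asymp\Psi_n(\omega),\qquad E_n(\omega)\asymp\frac1n+\Psi_n(\omega).\tag{1.6}$$
To our knowledge, no matching bounds for general weights have been published. Three consequences are as follows.

(i) $E_n^P(\omega)=O(n^{-2})$ if and only if $\sum_i\omega_i^{1/3}<\infty$.

(ii) $E_n(\omega)=O(n^{-1})$ if and only if the weight outside the $n$ heaviest indices is $O(n^{-1})$.

(iii) Weight problem (1.1) by the levels of the $W$-mapping, as in (4.2) below. Under (1.3), the optimal residual is $(1+o(1))/n$. In contrast, if all $\rho_j\le1/2$, the scheme (1.2) has worst-case residual at least $1/(3\sqrt n)$ after $n$ evaluations.

## 2. Preliminaries

The proofs use the following known facts.

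**Lemma 2.1** (see [14]). *Let $D$ be nonempty, closed and convex, let $G:H\to H$, and put $V=I-G$.*

(1) *$\langle P_Dx-x,P_Dx-z\rangle\le0$ for all $x\in H$ and $z\in D$.*

(2) *$G$ is nonexpansive if and only if $V$ is $\frac12$-cocoercive. In that case, for $s\in[0,1]$,*
$$\|(I-sV)x-(I-sV)z\|^2\le\|x-z\|^2-s(1-s)\|Vx-Vz\|^2.$$

**Lemma 2.2** (see [14, 15]). *A mapping $S$ is $k$-strictly pseudocontractive if and only if $kI+(1-k)S$ is nonexpansive. If $M$ is maximal monotone and $C$ is $\lambda/2$-cocoercive, then $J_{M,\lambda}(I-\lambda C)$ is nonexpansive, and its fixed points are the zeros of $C+M$.*

**Lemma 2.3** (cf. [7, 8]). *Let $\Phi:H\to H$ be nonexpansive, with $\Phi p=p$ and $\|u-p\|\le1$. Put $z_1=u$ and $z_{j+1}=(u+j\Phi z_j)/(j+1)$. Then*
$$\|z_j-p\|\le1,\qquad\|z_j-\Phi z_j\|\le\frac2j,\qquad\|z_j-p\|^2-\|\Phi z_j-p\|^2\le\frac1j.$$

*Proof.* The first bound follows by induction. Put $g_j=z_j-\Phi z_j$ and $\phi_j=j(j-1)\|g_j\|^2+2j\langle g_j,z_j-u\rangle$. Since
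$$z_{j+1}-z_j=-\frac{z_{j+1}-u}{j}-g_j=-\frac{z_j-u+jg_j}{j+1},$$
Lemma 2.1(2) gives
$$\phi_{j+1}-\phi_j=j(j+1)\big(\|g_{j+1}-g_j\|^2-2\langle g_{j+1}-g_j,z_{j+1}-z_j\rangle\big)\le0.$$
Thus $\phi_j\le\phi_1=0$, and
$$0\le\|z_j-p\|^2-\|\Phi z_j-p\|^2=2\langle g_j,z_j-p\rangle-\|g_j\|^2\le2\|g_j\|-j\|g_j\|^2.$$
Both remaining bounds follow. □

**Lemma 2.4.** *Let $\mathcal K$ and $X$ be nonempty closed convex sets in a Hilbert space, with $P_X(\mathcal K)\subset\mathcal K$. Then $d(P_{\mathcal K}\xi,X)\le d(\xi,X)$ for every $\xi$.*

*Proof.* Let $x\in X$ and $y=P_{\mathcal K}x$. The point $P_Xy$ lies in $\mathcal K$ and is no farther from $x$ than $y$ is, so it equals $y$. Hence $P_{\mathcal K}(X)\subset X$, and
$$d(P_{\mathcal K}\xi,X)\le\|P_{\mathcal K}\xi-P_{\mathcal K}P_X\xi\|\le d(\xi,X).\qquad\square$$

## 3. Main Results

We begin with the lower bounds. Let $i_1,\dots,i_n\in\mathcal I$. For $i\in\mathcal I$, let $t_1<\dots<t_k$ be the times at which $i_t=i$, where $k=0$ is allowed. Put $t_0=0$ and $t_{k+1}=2n$. We call
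$$\Gamma_l=\{t_l+1,\dots,t_{l+1}\},\qquad0\le l\le k,$$
the *blocks of $i$*. Let $X_i\subset\mathbb R^{2n}$ be the affine subspace of vectors that equal $1$ on $\Gamma_0$ and are constant on each other block of $i$.

**Lemma 3.1.** *Let $\xi\in\mathbb R^{2n}$ satisfy $\xi_s=0$ for $s>n$. There are $b_i\ge0$ with $\sum_ib_i\le n$ such that*
$$d(\xi,X_i)\ge\frac{\sqrt{2n}}{72(1+b_i)}$$
*for all $i\in\mathcal I$, with at most one exception.*

*Proof.* First, we reduce to a monotone vector. Let
$$\mathcal K=\{\zeta\in\mathbb R^{2n}:1\ge\zeta_1\ge\dots\ge\zeta_{2n}\ge0\}.$$
The projection onto $X_i$ sets the entries on $\Gamma_0$ to $1$ and averages over each other block, so it preserves $\mathcal K$. So does the projection that sets the last $n$ entries to zero. By Lemma 2.4, $\zeta=P_{\mathcal K}\xi$ vanishes for $s>n$ and satisfies $d(\zeta,X_i)\le d(\xi,X_i)$ for all $i$.

Extend $\zeta$ by $1$ for $s\le0$ and by $0$ for $s>2n$. The numbers $\sigma_s=\zeta_s-\zeta_{s+1}$ are nonnegative and have sum $1$.

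Next, we define the $b_i$. For $1\le t\le n$, put
$$\Delta_t=\sup_{j\ge1}\frac{\zeta_{t-j}-\zeta_{t+1+j}}{j}=\sup_{j\ge1}\frac1j\sum_{|s-t|\le j}\sigma_s>0.$$
We use the covering proof of the Hardy–Littlewood inequality. If $\Delta_t>\lambda>0$, then $t$ lies in an integer interval whose cardinality is at most $3/\lambda$ times its $\sigma$-mass. A minimal subfamily of these intervals with the same union covers each integer at most twice. Therefore $\#\{t:\Delta_t>\lambda\}\le6/\lambda$.

The $l$th largest $\Delta_t$ is thus at most $6/l$, and $\sum_t\Delta_t^{1/2}\le2\sqrt{6n}\le5\sqrt n$. Hence the numbers
$$b_i=\frac{\sqrt n}{5}\sum_{t:\,i_t=i}\Delta_t^{1/2}\tag{3.1}$$
have sum at most $n$.

Finally, we estimate the distances. All indices except at most one satisfy $\sum_{t:\,i_t=i}\sigma_t\le1/2$. Fix such an $i$. Let $c_0=1$, let $c_l$ be the mean of $\zeta$ on $\Gamma_l$ for $l\ge1$, and put
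$$e_l^+=\sum_{s\in\Gamma_l}(\zeta_s-c_l)_+^2,\qquad e_l^-=\sum_{s\in\Gamma_l}(c_l-\zeta_s)_+^2.$$
Then $d(\zeta,X_i)^2=\sum_l(e_l^++e_l^-)$.

For $1\le l\le k$ and $t=t_l$, put
$$d_l^+=\zeta_{t+1}-c_l\ge0,\qquad d_l^-=c_{l-1}-\zeta_t\ge0.$$
For $j\ge0$ we have $\zeta_{t+1+j}-c_l\ge d_l^+-j\Delta_t$. By monotonicity, every $s>t$ with $\zeta_s>c_l$ belongs to $\Gamma_l$. Consequently,
$$e_l^+\ge\sum_{j\ge0}(d_l^+-j\Delta_t)_+^2\ge\int_0^\infty(d_l^+-y\Delta_t)_+^2\,dy=\frac{(d_l^+)^3}{3\Delta_t}.$$
Likewise, $c_{l-1}-\zeta_{t-j}\ge d_l^--j\Delta_t$, and every $s\le t$ with $\zeta_s<c_{l-1}$ belongs to $\Gamma_{l-1}$. So $e_{l-1}^-\ge(d_l^-)^3/(3\Delta_t)$. The last block contains $n$ zero entries, so $e_k^-\ge nc_k^2\ge nc_k^3$.

Since $c_{l-1}-c_l=d_l^-+\sigma_{t_l}+d_l^+$, telescoping and Hölder's inequality yield
$$\begin{aligned}\frac12&\le c_k+\sum_{l=1}^k(d_l^-+d_l^+)\\&\le\Big(\frac{e_k^-}{n}\Big)^{1/3}+\sum_{l=1}^k(3\Delta_{t_l})^{1/3}\big((e_{l-1}^-)^{1/3}+(e_l^+)^{1/3}\big)\\&\le d(\zeta,X_i)^{2/3}\Big(n^{-1/2}+2\sqrt3\sum_{l=1}^k\Delta_{t_l}^{1/2}\Big)^{2/3}.\end{aligned}$$
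By (3.1), the last parenthesis is at most $18(1+b_i)/\sqrt n$. Raising to the power $3/2$ proves the lemma. □

**Theorem 3.2.** *For every deterministic method with $n$ evaluations, there are closed affine subspaces $D_i\subset H$ with a common point $p$, $\|p-u\|=1$, and numbers $b_i\ge0$ with $\sum_ib_i\le n$, such that the output $x$ on the family $\{P_{D_i}\}$ satisfies*
$$d(x,D_i)\ge\frac1{72(1+b_i)}$$
*for all $i\in\mathcal I$, with at most one exception.*

*Proof.* We may take $u=0$. Put $h=(2n)^{-1/2}$. We construct the answers while the method runs.

On receiving $(i_t,q_t)$, choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and $q_1,\dots,q_t$. The blocks of $i_t$ that partition $\{1,\dots,t\}$ are now known. Return the vector obtained from $q_t$ by replacing its coordinates $\langle q_t,e_s\rangle$ with $h$ on the first block, and with their mean on each of the other known blocks.

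When the method outputs $x$, extend $e_1,\dots,e_n$ to an orthonormal system $e_1,\dots,e_{2n}$ whose new members are orthogonal to $x$ and to all queries. Define
$$D_i=\big\{z\in H:(\langle z,e_s\rangle/h)_{s=1}^{2n}\in X_i\big\},\qquad p=h\sum_{s=1}^{2n}e_s.$$
Then $\|p\|=1$ and $p\in D_i$ for all $i$. Since $q_t\perp e_s$ for $s>t$, averaging over later blocks does not change $q_t$. Hence the answer at time $t$ was exactly $P_{D_{i_t}}q_t$, and $x$ is the output on this family.

Finally, $d(x,D_i)=h\,d(\xi,X_i)$ with $\xi_s=\langle x,e_s\rangle/h$, and Lemma 3.1 applies. □

The term $1/n$ in (1.6) comes from a modification of the shift example of [8].

**Lemma 3.3.** *Assume (1.4). For every deterministic method with $n$ evaluations, there is a nonexpansive family with a common fixed point $p$, $\|p-u\|=1$, on which $\mathcal R_\omega(x)\ge1/n$. This remains true if each query returns $G_iq_t$ for all $i$.*

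*Proof.* Take $u=0$ and enumerate $\mathcal I$. Split it into the first index at which the partial sum of weights exceeds $1/2$, the earlier indices, and the later indices. Each group has weight at most $1/2$, so the three weights are the sides of a possibly degenerate triangle. Hence there are unit vectors $v_i$ in a plane of $H$ with $\sum_i\omega_iv_i=0$.

Write $q_{n+1}=x$. As the method runs, choose orthonormal vectors $e_1,\dots,e_{n+1}$, with $e_t$ orthogonal to this plane and to $q_1,\dots,q_t$. Put $h=(n+1)^{-1/2}$, $c=1/n$ and $p=h\sum_se_s$. Let $Y_i$ be the linear mapping that vanishes on $\{e_1,\dots,e_{n+1}\}^\perp$ and satisfies
$$Y_ie_s=e_{s+1}\quad(s\le n),\qquad Y_ie_{n+1}=-ce_1+\sqrt{1-c^2}\,v_i.$$
These images are orthonormal. Thus
$$G_iz=p+Y_i(z-p)=Y_iz+h\big((1+c)e_1-\sqrt{1-c^2}\,v_i\big)$$
is nonexpansive and fixes $p$. The answers $G_iq_t$ do not depend on $e_s$ for $s>t$, so the construction is consistent.

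Let $Y=\sum_i\omega_iY_i$ and $y=x-p$. Then $\langle y,e_{n+1}\rangle=-h$ and $\langle y-Yy,p\rangle=-(1+c)h^2=-1/n$. Therefore
$$\mathcal R_\omega(x)=\|y-Yy\|^2+(1-c^2)h^2\ge\frac1{n^2}+\frac{n-1}{n^2}=\frac1n.\qquad\square$$

For the upper bounds we construct a *sweep*. It visits each index a prescribed number of times, and it forces the averages of the iterates belonging to different indices to be close together.

Let $\mathcal I_0\subset\mathcal I$ be finite and nonempty. Let $\eta>0$, numbers $\kappa_i>0$ and integers $m_i\ge1$ satisfy
$$\sum_{i\in\mathcal I_0}\frac{\kappa_i}{m_i^2}\le\eta.\tag{3.2}$$
Put $K=1+2\eta$ and $L=\sum_im_i$. List the pairs $(i,l)$, $1\le l\le m_i$, in nondecreasing order of $l/m_i$. Let $i_t$ be the index and $\theta_t$ the fraction of the $t$th pair. Put $\theta_0=0$ and $\theta_{t,i}=\#\{s\le t:i_s=i\}/m_i$. The ordering gives $0\le\theta_t-\theta_{t,i}\le1/m_i$.

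By (3.2), for $0\le t\le L$ we can choose $\chi_t\ge0$ so that the Euclidean vector
$$v_t=\Big(\big(\sqrt{\kappa_i}(\theta_{t,i}-\theta_t)\big)_{i\in\mathcal I_0},\ \sqrt\eta\,\theta_t,\ \sqrt\eta\,\chi_t\Big)$$
satisfies $|v_t|^2=2\eta$. Note that $\theta_{L,i}=\theta_L=\chi_L=1$. Put $a_0=v_0$ and $a_t=v_t-v_{t-1}$.

Given points $x_0,y_1,\dots,y_L$ and nonempty closed convex sets $Q_1,\dots,Q_L$, define
$$\bar x_t=\frac{y_t-\sum_{s=0}^{t-1}(a_t\cdot a_s)x_s}{1+|a_t|^2/2},\qquad x_t=P_{Q_t}\bar x_t,\qquad1\le t\le L,\tag{3.3}$$
and, with $\chi_{-1}=0$,
$$w_i=\frac1{m_i}\sum_{t:\,i_t=i}x_t,\qquad w=\sum_{t=1}^L(\theta_t-\theta_{t-1})x_t,\qquad w'=\sum_{t=0}^L(\chi_t-\chi_{t-1})x_t.$$

**Lemma 3.4.** *For every $z\in\bigcap_tQ_t$,*
$$\begin{aligned}&\|x_L-z\|^2+\eta\|w-z\|^2+\eta\|w'-z\|^2+\sum_{i\in\mathcal I_0}\kappa_i\|w_i-w\|^2\\&\qquad+\sum_{t=1}^L\big(\|x_t-y_t\|^2+\|x_{t-1}-z\|^2-\|y_t-z\|^2\big)\le K\|x_0-z\|^2.\end{aligned}\tag{3.4}$$

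*Proof.* We work in $\mathbb R^{|\mathcal I_0|+2}\otimes H$, where $\langle a\otimes x,b\otimes y\rangle=(a\cdot b)\langle x,y\rangle$. Let $Z_t=\sum_{s=0}^ta_s\otimes(x_s-z)$. Fix $t\ge1$ and put $Z=\sum_{s<t}a_s\otimes(x_s-x_t)$. Then
$$Z_t=Z+v_t\otimes(x_t-z),\qquad Z_{t-1}=Z+v_{t-1}\otimes(x_t-z).$$
Because $|v_t|=|v_{t-1}|$, we have $\sum_{s<t}a_t\cdot a_s=a_t\cdot v_{t-1}=-|a_t|^2/2$ and
$$\|Z_t\|^2-\|Z_{t-1}\|^2=2\Big\langle\sum_{s<t}(a_t\cdot a_s)(x_s-x_t),\,x_t-z\Big\rangle.$$
Add the identity
$$\|x_t-z\|^2-\|y_t-z\|^2+\|x_t-y_t\|^2=2\langle x_t-y_t,x_t-z\rangle.$$
The resulting right-hand side is $(2+|a_t|^2)\langle x_t-\bar x_t,x_t-z\rangle$, which is nonpositive by Lemma 2.1(1). Now sum over $t$, and use $\|Z_0\|^2=2\eta\|x_0-z\|^2$ and
$$Z_L=\Big(\big(\sqrt{\kappa_i}(w_i-w)\big)_i,\ \sqrt\eta(w-z),\ \sqrt\eta(w'-z)\Big).\qquad\square$$

**Lemma 3.5.** *Let $G_i$, $i\in\mathcal I_0$, be nonexpansive with a common fixed point $p$, and put $V_i=I-G_i$. Suppose that*
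$$0<\eta<1,\qquad0<\nu_i\le m_i,\qquad\sum_{i\in\mathcal I_0}\frac{\nu_i}{m_i^2}\le\eta^3.$$
*Put $s_i=\nu_i/m_i$ and $\kappa_i=\nu_i/\eta^2$. Run (3.3) from $x_0=x$ with $Q_t=H$ and $y_t=x_{t-1}-s_{i_t}V_{i_t}x_{t-1}$, and define*
$$\Phi x=\frac{x_L+\eta w+\eta w'}{K}.$$
*Then $\Phi$ is nonexpansive, $\Phi p=p$, $\eta\|w-p\|^2\le K\|x-p\|^2$, and*
$$(1-\eta)\Big(\sum_{i\in\mathcal I_0}\nu_i\|V_iw\|^2\Big)^{1/2}\le\sqrt{K\big(\|x-p\|^2-\|\Phi x-p\|^2\big)}+\frac K{\sqrt\eta}\|x-\Phi x\|.\tag{3.5}$$

*Proof.* Condition (3.2) holds. By convexity, the first three terms of (3.4) have sum at least $K\|\Phi x-z\|^2$.

When $Q_t=H$, the recursion (3.3) is linear in $(x_0,y_1,\dots,y_L)$. We may therefore apply (3.4), with $z=0$, to the difference of two runs. Each $I-s_iV_i$ is nonexpansive, so the sum over $t$ is nonnegative. Hence $\Phi$ is nonexpansive.

In the term with index $t$, abbreviate $s=s_{i_t}$ and $V=V_{i_t}$. Define $\mathbf d,\mathbf f\in H^{2L}$ by
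$$\mathbf d_t=\big(x_t-y_t,\ \sqrt{s(1-s)}\,Vx_{t-1}\big),\qquad\mathbf f_t=\big(sVw,\ \sqrt{s(1-s)}\,Vw\big).$$
Then $\|\mathbf f\|^2=\sum_i\nu_i\|V_iw\|^2$. Taking $z=p$ in (3.4) and using Lemma 2.1(2), we obtain the bound on $\|w-p\|$ and
$$\|\mathbf d\|^2\le K\big(\|x-p\|^2-\|\Phi x-p\|^2\big).\tag{3.6}$$
In particular, $\Phi p=p$.

Next, we compare $\mathbf d$ with $\mathbf f$. Lemma 2.1(2), applied to $x_{t-1}$ and $w$, says that
$$\|y_t-w+sVw\|^2+s(1-s)\|Vx_{t-1}-Vw\|^2\le\|x_{t-1}-w\|^2.$$
Expanding the first square turns this into
$$\|\mathbf d_t-\mathbf f_t\|^2+2s\langle Vw,x_t-w\rangle\le\|x_t-y_t\|^2+\|x_{t-1}-w\|^2-\|y_t-w\|^2.$$
Summing and using (3.4) with $z=w$, we get
$$\begin{aligned}&\|\mathbf d-\mathbf f\|^2+\sum_i\nu_i\big(2\langle V_iw,w_i-w\rangle+\eta^{-2}\|w_i-w\|^2\big)\\&\qquad\le K\|x-w\|^2-\|x_L-w\|^2-\eta\|w'-w\|^2.\end{aligned}\tag{3.7}$$
The sum over $i$ is at least $-\eta^2\|\mathbf f\|^2$. Moreover,
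$$x-w=\frac1K(x_L-w)+\frac\eta K(w'-w)+\frac\eta K\cdot\frac K\eta(x-\Phi x).$$
By convexity, the right-hand side of (3.7) is therefore at most $K^2\eta^{-1}\|x-\Phi x\|^2$. It follows that
$$\|\mathbf d-\mathbf f\|\le\eta\|\mathbf f\|+K\eta^{-1/2}\|x-\Phi x\|.$$
Together with (3.6) and the triangle inequality, this proves (3.5). □

**Theorem 3.6.** *Let $H$ be an infinite-dimensional real Hilbert space, let $\omega$ satisfy (1.4), and put $c_*=1/(8\cdot72^2)$. For all $n\ge1$ and $\varepsilon>0$,*
$$c_*\Psi_n(\omega)\le E_n^P(\omega)\le27\,\Psi_n(\omega),\tag{3.8}$$
$$\max\Big\{\frac1n,\ c_*\Psi_n(\omega)\Big\}\le E_n(\omega)\le\frac{1+\varepsilon}{n}+C_\varepsilon\Psi_n(\omega),\tag{3.9}$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* First, we prove the lower bounds. Given a method, take $b_i$ from Theorem 3.2. Let $i_0$ be the exceptional index, chosen arbitrarily if there is none. Put $\Sigma=\sum_{i\ne i_0}\omega_i(1+b_i)^{-2}$, so that $\mathcal R_\omega(x)\ge\Sigma/72^2$.

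Since $b_i\le n$ and $\omega_{i_0}\le1-\omega_{i_0}$, we have $\omega_{i_0}(1+n)^{-2}\le\Sigma$. Allocating $n/2$ to $i_0$ and $b_i/2$ to every other index in (1.5) gives
$$\Psi_n(\omega)\le4\Sigma+4\omega_{i_0}(1+n)^{-2}\le8\Sigma.$$
Hence $E_n\ge E_n^P\ge c_*\Psi_n$. Lemma 3.3 gives $E_n\ge1/n$.

For the upper bounds, fix any $b_i\ge0$ with $\sum_ib_i\le n$, and put $\psi=\sum_i\omega_i(1+b_i)^{-2}$. It suffices to prove them with $\psi$ in place of $\Psi_n$.

Next, we treat projections $G_i=P_{D_i}$. Let $\mathcal I_0=\{i:b_i\ge1\}$, $m_i=\lfloor b_i\rfloor$ and $\sigma=\sum_{i\in\mathcal I_0}\omega_i/m_i^2$. We have $1+b_i\le3m_i$ on $\mathcal I_0$ and $1+b_i\le2$ elsewhere. Thus
$$\sigma+\sum_{i\notin\mathcal I_0}\omega_i\le9\psi.$$
If $\mathcal I_0$ is empty, the output $u$ suffices. Otherwise run one sweep with
$$x_0=u,\qquad\eta=1,\qquad\kappa_i=\omega_i/\sigma,\qquad y_t=x_{t-1},\qquad Q_t=D_{i_t},$$
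and output $w$. This takes $L\le n$ evaluations. By (3.4),
$$\|w-p\|^2+\sum_{i\in\mathcal I_0}\kappa_i\|w_i-w\|^2\le3.$$
By convexity $w_i\in D_i$ for $i\in\mathcal I_0$, and $p\in D_i$ for all $i$. Therefore
$$\mathcal R_\omega(w)\le3\sigma+3\sum_{i\notin\mathcal I_0}\omega_i\le27\psi.$$

Finally, we treat nonexpansive mappings. Let $1/\eta\ge3$ be an integer, and put
$$\ell=\eta^{-3},\qquad\mathcal I_0=\{i:\eta^4b_i\ge1\},\qquad\nu=\frac1\ell\min\Big\{(1-2\eta)n,\ \frac{\eta^8}{4\psi}\Big\}.$$
Outside $\mathcal I_0$ we have $1+b_i\le2\eta^{-4}$, so
$$\sum_{i\notin\mathcal I_0}\omega_i\le4\eta^{-8}\psi.\tag{3.10}$$
If $\mathcal I_0$ is empty, then $\mathcal R_\omega(u)\le4\le16\eta^{-8}\psi$, and we output $u$.

Otherwise, for $i\in\mathcal I_0$, put $\nu_i=\nu\omega_i$ and $m_i=\lceil\nu_i+\eta^4b_i\rceil$. Then
$$\tfrac12\eta^4(1+b_i)\le m_i\le\nu_i+2\eta^4b_i,$$
and hence
$$\sum_{i\in\mathcal I_0}\frac{\nu_i}{m_i^2}\le4\nu\eta^{-8}\psi\le\eta^3,\qquad\ell L\le\ell\nu+2\eta n\le n.$$
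So Lemma 3.5 applies. With its mapping $\Phi$, compute the point $z_\ell$ of Lemma 2.3, run one more sweep from $z_\ell$, and output its average $w$. This takes $\ell L\le n$ evaluations.

By (3.5) and Lemma 2.3,
$$\sum_{i\in\mathcal I_0}\omega_i\|V_iw\|^2\le\frac{\Theta_\eta}{\ell\nu},\qquad\Theta_\eta:=\Big(\frac{\sqrt K+2K\eta}{1-\eta}\Big)^2.$$
For the other indices, $\|V_iw\|^2\le4\|w-p\|^2\le4K/\eta$. With (3.10), this gives
$$\mathcal R_\omega(w)\le\frac{\Theta_\eta}{(1-2\eta)n}+\big(4\Theta_\eta\eta^{-8}+16K\eta^{-9}\big)\psi.$$
Since $\Theta_\eta/(1-2\eta)\to1$ as $\eta\to0$, a choice of $\eta$ depending only on $\varepsilon$ proves (3.9). □

**Remark 3.7.** We record the origins of the arguments and the limits of the theorem.

(1) Choosing the instance while the method runs goes back to Nemirovsky and Yudin [16]. Letting a chain of coordinates depend on the order of the queries is due to Woodworth and Srebro [10], who use rounds common to all components. For equal weights, (3.8) has the order of their bound. In Theorem 3.2, each index has its own blocks, and the maximal function controls all their scales at once.

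(2) Comparing the iterates with their mean, as in Lemma 3.5, is an idea from nonlinear ergodic theory [17]. The correction (3.3) makes one mean serve for all mappings, however unequally they are visited.

(3) The upper bounds hold in every real Hilbert space, with an order and coefficients fixed in advance. They concern residuals at a prescribed budget. We count neither arithmetic nor storage, and we do not assert strong convergence of the outputs as the budget grows.

(4) Determinism is essential for the term $\Psi_n$. Sample $i_t$ independently from $\omega$ and put $x_t=(x_{t-1}+G_{i_t}x_{t-1})/2$, with $x_0=u$. By Lemma 2.1(2), a point chosen uniformly from $x_0,\dots,x_{n-1}$ has expected residual at most $4/n$, whatever the weights.

## 4. Applications

Arrange the weights in nonincreasing order and put $\tau(q)=\sum_{i>q}\omega_i$.

**Theorem 4.1.** *Let $\omega$ satisfy (1.4).*

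(1) *$E_n^P(\omega)=O(n^{-2})$ if and only if $\sum_i\omega_i^{1/3}<\infty$.*

(2) *For $0<s<2$, $E_n^P(\omega)=O(n^{-s})$ if and only if $\tau(n)=O(n^{-s})$.*

(3) *For $0<s\le1$, $E_n(\omega)=O(n^{-s})$ if and only if $\tau(n)=O(n^{-s})$.*

(4) *If $\tau(n)=o(1/n)$, then $nE_n(\omega)\to1$.*

*Proof.* For every $q\ge1$,
$$\frac{\big(\sum_{i\le q}\omega_i^{1/3}\big)^3}{(n+q)^2}\le\Psi_n(\omega)\le\frac{\big(\sum_{i\le q}\omega_i^{1/3}\big)^3}{n^2}+\tau(q).\tag{4.1}$$
The left inequality is Hölder's inequality. The right one follows by allocating the whole budget to $i\le q$ in proportion to $\omega_i^{1/3}$, an allocation familiar from quantization [18]. Let $n\to\infty$ and then $q\to\infty$ on the left, and let $q\to\infty$ on the right. This gives
$$n^2\Psi_n(\omega)\longrightarrow\Big(\sum_i\omega_i^{1/3}\Big)^3\in(0,\infty],$$
and (1) follows from (3.8).

In (1.5), at most $n$ indices have $b_i>1$. Hence $\Psi_n\ge\tau(n)/4$.

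Conversely, given $0<s<2$, choose $\theta\in(s/2,1)$. Put $b_i=(1-\theta)(n/i)^\theta$ for $i\le n$ and $b_i=0$ otherwise. Then $\sum_ib_i\le n$, and
$$\Psi_n(\omega)\le\frac{\sum_i\omega_i\min\{i,n\}^{2\theta}}{(1-\theta)^2n^{2\theta}}=\frac{\sum_{q=0}^{n-1}\big((q+1)^{2\theta}-q^{2\theta}\big)\tau(q)}{(1-\theta)^2n^{2\theta}}.$$
Since $2\theta>s$, the bound $\tau(n)=O(n^{-s})$ implies $\Psi_n=O(n^{-s})$, and the same holds with $o$ in place of $O$. Statements (2)–(4) now follow from Theorem 3.6. □

We return to problem (1.1). Suppose that $\Lambda_n\to0$, and put $\Lambda_0=1$ and $\pi_i=\Lambda_{i-1}-\Lambda_i$. These numbers have sum one. They are the weights of the successive levels of the $W$-mapping: for linear $R_i$,
$$W_n=\sum_{i=1}^n\pi_iR_1\cdots R_{i-1}+\Lambda_nR_1\cdots R_n.$$
We measure the error in (1.1) by
$$\begin{aligned}\mathcal R(x)={}&\frac13\sum_{i=1}^\infty\pi_i\Big((1-k_1)^2\|x-S_ix\|^2+(1-k_2)^2\|x-T_ix\|^2\Big)\\&+\frac13\sum_{j=1}^N\rho_j\|x-J_{M_j,\lambda_j}(x-\lambda_jC_jx)\|^2.\end{aligned}\tag{4.2}$$

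Fix $k_1,k_2$ and the numbers $\mu_i,\rho_j,\lambda_j$. Call the data of (1.1) *admissible* if each $C_j$ is $\lambda_j/2$-cocoercive and there is a solution within distance $1$ of $u$. One evaluation means one value of some $S_i$, $T_i$ or $J_{M_j,\lambda_j}(I-\lambda_jC_j)$. Let $E_n^W$ be the deterministic minimax value of (4.2) over admissible data, with $n$ evaluations.

**Theorem 4.2.** *In this setting, the following hold.*

(1) *Under (1.3), and in particular if $\sup_i\mu_i<1$, we have $nE_n^W\to1$.*

(2) *If $\{\pi_i\}$ is nonincreasing and $0<s\le1$, then $E_n^W=O(n^{-s})$ if and only if $\prod_{i=1}^n\mu_i=O(n^{-s})$.*

*Proof.* By Lemma 2.2, (4.2) is the residual of the nonexpansive family
$$k_1I+(1-k_1)S_i,\qquad k_2I+(1-k_2)T_i,\qquad J_{M_j,\lambda_j}(I-\lambda_jC_j),$$
with weights $\pi_i/3$, $\pi_i/3$ and $\rho_j/3$. These weights satisfy (1.4). Every nonexpansive mapping $G$ can be written in each of the three forms; for the third, take $M_j=0$ and $C_j=(I-G)/\lambda_j$. Thus $E_n^W=E_n(\omega)$.

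We have $\tau(2q+N)\le\Lambda_q$. Since $\Lambda_q$ decreases, (1.3) implies $q\Lambda_q\to0$, and Theorem 4.1(4) gives (1). If $\{\pi_i\}$ is nonincreasing, then also $\tau(q)\ge\Lambda_q/3$, and Theorem 4.1(3) gives (2). □

**Theorem 4.3.** *Suppose that all $\rho_j\le1/2$. Fix $f,A,B$ and the parameters of (1.2), and let $x_1=u$. The first $\ell$ steps of (1.2), executed as written, use $n=\ell(\ell+1+N)$ evaluations. For every $\ell\ge1$, there are admissible data with*
$$\mathcal R(x_{\ell+1})\ge\frac1{3\ell}\ge\frac1{3\sqrt n}.$$

*Proof.* Step $t$ uses $2t+N$ evaluations, which gives the count. Take $S_i=T_i=I$. Each step then evaluates all the remaining $N$ mappings at one point. Apply the last assertion of Lemma 3.3, with the weights $\rho_j$ and $\ell$ queries, and realize the resulting mappings as in the proof of Theorem 4.2. □

**Example 4.4.** Let $\mu_i=(i/(i+1))^s$ with $s>0$, and let $\omega$ be the weights in (4.2). Then $\Lambda_n=(n+1)^{-s}$, and $\pi_i\asymp i^{-s-1}$ is decreasing. Theorem 3.6 and the estimates in the proof of Theorem 4.1 give, as $n\to\infty$,
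$$E_n^W\asymp n^{-\min\{s,1\}},\qquad E_n^P(\omega)\asymp\begin{cases}n^{-s},&0<s<2,\\ n^{-2}\log^3n,&s=2,\\ n^{-2},&s>2.\end{cases}$$
The case $s=2$ follows from (4.1) with $q=n$. At $s=1$, condition (1.3) fails, but the rate $1/n$ is still attainable. For $s<1$, no deterministic method attains it.
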